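# How many bins does it take to see the bias of a Gamma process mixture?

Claude

*Autonomous unpublished manuscript*

A Gamma process placed between a parametric model and Poisson data biases the posterior when the points are observed exactly. The erratum [E], which found this, expects binning to make the effect much less harmful. We study $d$ equal bins and exposure $t$, both large, and obtain two sets of results.

The first concerns the Gamma layer with fixed concentration. We assume that the model and true densities are bounded above and below, and that the dose hyperprior is independent of the shape and has an exponential or heavier tail. The posterior then adds about $K/\log K$ counts to the observed total, where $K$ is the number of nonempty bins. Credible intervals for the total dose are asymptotically calibrated if and only if $d=o(\sqrt t\log t)$. Under continuity and compactness assumptions, the shape parameter is fitted to the pattern of nonempty bins instead of the counts. For $d=o(t)$ it concentrates on a set that does not depend on the true intensity.

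The second concerns all fixed homogeneous completely random layers, for a uniform model shape, a Gamma or power hyperprior, and $d\le t$. Consider the worst-case error of the posterior mean over intensities with density at most one. It is $O(t^{-1/2})$ for the Gamma layer if $d=O(\sqrt t\log t)$, and for no layer if $d/(\sqrt t\log t)\to\infty$.

## 1 The Gamma layer with binned observations

The prior of [GBD23] is a Mixture of Gamma Processes. Write its centre as a dose $m>0$ times a probability measure $F_\alpha$, the shape. The generative model is

$$
m\sim\pi,\quad \alpha\sim\nu,\qquad \Lambda\mid m,\alpha\sim G(\theta mF_\alpha,\theta^{-1}),\qquad Y\mid\Lambda\sim \mathrm{PP}(t\Lambda). \tag{1}
$$

If $Y$ consists of distinct points $z_1,\dots,z_N$ and $F_\alpha$ has density $f_\alpha$, the likelihood of $(m,\alpha)$ is proportional to

$$
m^Ne^{-\theta Lm}\prod_{i=1}^Nf_\alpha(z_i),\qquad L=\log(1+t/\theta). \tag{2}
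$$

For $t=1$ this is formula (13) of [E], and the general case follows by replacing $(m,\theta)$ with $(tm,\theta/t)$. So the shape has its classical posterior and the dose does not. Since $\theta L<t$, the dose is shifted upwards, although [E] describes the shift as downward.

In [E] the bias is attributed to the absence of ties, which the prior expects and the data never show. A scanner, however, records counts in finitely many channels, and these counts can be large. We ask at what resolution the bias appears, and whether the shape remains unaffected.

Several earlier results are close. Antoniak [A74] showed that, with a diffuse base measure, the hyperposterior of a Dirichlet mixture uses repeated values only once. MacKay and Peto [MP95] found a similar effect in a finite hierarchical Dirichlet model, and our expansion (4) is of the kind they used. A hyperprior on the Dirichlet mass can cause inconsistency [FD83], and Linero [L26] shows how this depends on its tail for continuous data. Pitman–Yor and normalized generalized Gamma priors of index $\sigma$ have a bias of order $\sigma$ times the number of distinct observations, measured in counts [FV22, ZH22]. That term vanishes in the Gamma case $\sigma=0$. These works concern random probability measures. To our knowledge, neither the thresholds below nor the lower bound over all layers was known.

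### 1.1 Notations and preliminaries

**Bins and data.** Let $\omega$ be a probability measure on $Z$. We partition $Z$ into bins $B_1,\dots,B_d$ with $\omega(B_i)=1/d$, and observe only $Y_i=Y(B_i)$. Put

$$
N=\sum_iY_i,\qquad K=\#\{i:Y_i>0\},\qquad q_i=F_\alpha(B_i).
$$

The data come from $\mathrm{PP}(t\Lambda_*)$, where $\Lambda_*=m_*F_*$ is fixed throughout this section. The densities $f_*$ and $f_\alpha$ are taken with respect to $\omega$. The symbols $O_P$ and $o_P$ refer to the joint law of the data and one posterior draw.

**Hyperpriors.** The dose and shape are independent a priori, and $\nu$ is a probability measure on a set $A$. The measure $\pi$ may be improper, but we require $\int me^{-sm}\pi(dm)<\infty$ for all $s>0$. The posterior is then proper when $N\ge1$. We call $\pi$ *vague* if, for some $C_1$,

$$
\pi([x,x+1])\ge e^{-C_1x}\quad\text{for all large }x.
$$

Gamma, lognormal and half-Cauchy distributions are vague. So is $m^{k-1}dm$, which is the dose prior induced by a flat prior on $k$ nonnegative coefficients of a linear model.

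**Assumption (H).** There is $C$ such that $C^{-1}\le f_*,f_\alpha\le C$ for all $\alpha$. As $t\to\infty$ we have $d=d(t)\to\infty$. The concentration $\theta$ may depend on $t$, with $\inf_t\theta>0$ and $\theta=o(\min(t,d))$.

**Binned posterior.** Given $(m,\alpha,Y)$, the variables $\Lambda(B_i)$ are independent, and

$$
(t+\theta)\Lambda(B_i)\sim\Gamma(Y_i+\theta mq_i,\,1). \tag{3}
$$

Thus the posterior adds $\theta m$ counts to the data.

Given $(m,\alpha)$, the counts are independent negative binomial variables. Their likelihood is proportional to $e^{-\theta Lm}\prod_i\prod_{j=0}^{Y_i-1}(\theta mq_i+j)$. After separating the factors with $j=0$, it is proportional to

$$
\Big(\prod_{i:Y_i>0}q_i\Big)\,m^K\exp\{-\theta(L-H_\alpha)m-D_\alpha(m)\}, \tag{4}
$$

where

$$
H_\alpha=\sum_iq_i\sum_{j=1}^{Y_i-1}\frac1j,\qquad
D_\alpha(m)=\sum_i\sum_{j=1}^{Y_i-1}\Big[\frac{\theta mq_i}{j}-\log\Big(1+\frac{\theta mq_i}{j}\Big)\Big].
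$$

The function $D_\alpha$ is nondecreasing. From $x-\log(1+x)\le x^2/2$ and $q_i\le C/d$ we get

$$
0\le D_\alpha(m)\le C(\theta m)^2/d. \tag{5}
$$

### 1.2 Main results

#### 1.2.1 Posterior of the dose

**Theorem 1.1.** *Assume (H) and let $\pi$ be vague.*

*(i) We have*

$$
(t+\theta)\Lambda(Z)=N+(1+o_P(1))\frac{K}{\log(K/\theta)}+\sqrt N\,\xi, \tag{6}
$$

*where the posterior law of $\xi$ converges weakly to $\mathcal N(0,1)$ in probability.*

*(ii) Let $\theta$ be fixed and let $d/(\sqrt t\log t)\to\gamma\in[0,\infty]$. Let $\Phi$ be the standard normal distribution function and $\zeta>0$. The equal-tailed credible interval for $\Lambda(Z)$ of level $2\Phi(\zeta)-1$ contains $m_*$ with probability tending to*

$$
\Phi\big(\zeta-2\gamma/\sqrt{m_*}\big)-\Phi\big(-\zeta-2\gamma/\sqrt{m_*}\big). \tag{7}
$$

*This is the nominal level only for $\gamma=0$, and it is zero for $\gamma=\infty$.*

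*Proof.* We first show that, uniformly in $\alpha$,

$$
L-H_\alpha=\log(K/\theta)+O_P(1). \tag{8}
$$

For $X\sim\mathrm{Pois}(\lambda)$ we have $E(1+X)^{-1}=(1-e^{-\lambda})/\lambda$. Since $|\log x|\le x+1/x$,

$$
E\Big|\log\frac{1+X}{1+\lambda}\Big|\le1+\frac{(1+\lambda)(1-e^{-\lambda})}{\lambda}\le3.
$$

Also $|\sum_{j=1}^{y-1}j^{-1}-\log(1+y)|\le1$ for all integers $y\ge0$, and $\lambda_i=EY_i$ is of exact order $t/d$, uniformly in $i$. Hence

$$
\sup_\alpha|H_\alpha-\log(1+t/d)|\le\frac Cd\sum_i\Big|\sum_{j=1}^{Y_i-1}\frac1j-\log(1+t/d)\Big|=O_P(1).
$$

Next, $EK=\sum_i(1-e^{-\lambda_i})\asymp td/(t+d)$ and $\operatorname{Var}K\le EK$, so $K/EK\to1$ in probability. Together with $L=\log(t/\theta)+o(1)$, this gives (8). It also shows that $K/\theta\to\infty$ in probability.

The integral over $m$ is handled by the following lemma, which we prove afterwards.

**Lemma 1.1.** *Let $\pi$ be vague. Consider sequences $n,s$ with $s\to\infty$ and $x=n/s\to\infty$, and measurable functions $D\ge0$ with $\sup_{[x,x+1]}D=o(n)$. Then*

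$$
\int m^ne^{-sm-D(m)}\pi(dm)=(x/e)^ne^{o(n)},
$$

*and $m/x\to1$ in probability under the normalized integrand.*

Take $n=K$, $s=\theta(L-H_\alpha)$ and $D=D_\alpha$. By (8), both $s$ and $x=K/s$ tend to infinity. For $m\in[x,x+1]$ we have $\theta m\le2K/(L-H_\alpha)$. Since $K\le d$, inequality (5) gives

$$
D_\alpha(m)\le 4CK/(L-H_\alpha)^2=o_P(K).
$$

These estimates are uniform in $\alpha$. The lemma holds along arbitrary sequences, so its conclusions are uniform in $\alpha$ too. Therefore

$$
\theta m=(1+o_P(1))\,K/\log(K/\theta).
$$

In particular $\theta m=o_P(N)$. By (3), $(t+\theta)\Lambda(Z)$ has conditional law $\Gamma(N+\theta m,1)$. The central limit theorem now gives (i).

For (ii), we claim that $K/(\sqrt N\log K)\to\beta:=2\gamma/\sqrt{m_*}$ in probability. If $0<\gamma<\infty$, this follows from $K/d\to1$, $\log d\sim\frac12\log t$ and $N/t\to m_*$. The cases $\gamma=0$ and $\gamma=\infty$ follow by comparison, because $x/\log x$ is eventually increasing and $K$ is of order $\min(t,d)$.

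Put $U=((t+\theta)\Lambda(Z)-N)/\sqrt N$. If $\beta<\infty$, part (i) shows that the endpoints of the credible interval for $U$ tend to $\beta\pm\zeta$. If $\beta=\infty$, both tend to infinity. The value of $U$ at $\Lambda(Z)=m_*$ is asymptotically standard normal. This gives (7). ∎

*Proof of Lemma 1.1.* Let $h(y)=y-1-\log y\ge0$, so that

$$
m^ne^{-sm}=(x/e)^ne^{-nh(m/x)}.
$$

On $[x,x+1]$ we have $h(m/x)\le1/(2x^2)$. This interval has $\pi$-measure at least $e^{-C_1x}$, and $x=o(n)$. So the integral is at least $(x/e)^ne^{-o(n)}$.

For the upper bound, let $x\ge1$ and $y=m/x$. Since $y\le e^{y/2}$, we have $y^x\le ye^{(x-1)y/2}\le me^{m/2}$. Thus $e^{-xh(y)}=e^xy^xe^{-m}\le e^xme^{-m/2}$. For any fixed $\eta\ge0$, the integral over $\{h(m/x)\ge\eta\}$ is therefore at most

$$
(x/e)^ne^{-(n-x)\eta+x}\int me^{-m/2}\pi(dm)=(x/e)^ne^{-n\eta+o(n)}.
$$

Taking $\eta=0$ proves the first assertion, and taking $\eta>0$ proves the second. ∎

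#### 1.2.2 Posterior of the shape

For $0<r<\infty$ define the *saturated* version of $F_*$ by

$$
F^{(r)}(dz)\propto\big(1-e^{-rf_*(z)}\big)\,\omega(dz).
$$

Its limits at the two ends are $F^{(0)}=F_*$ and $F^{(\infty)}=\omega$.

**Theorem 1.2.** *Assume (H), and let $\pi$ be vague or have bounded support. Let $Z$ and $A$ be compact metric spaces, let $f_*$ and $(\alpha,z)\mapsto f_\alpha(z)$ be continuous, and let $\nu$ have full support. Suppose that $\max_i\operatorname{diam}B_i\to0$ and that the mean count per bin, $tm_*/d$, tends to $r\in[0,\infty]$. Then the posterior mass of every neighbourhood of*

$$
\operatorname*{argmin}_{\alpha\in A}\mathrm{KL}\big(F^{(r)}\,\|\,F_\alpha\big) \tag{9}
$$

*tends to one in probability. For $r=\infty$ the set (9) does not depend on $\Lambda_*$.*

*Proof.* By (4), the posterior density of $\alpha$ with respect to $\nu$ is proportional to

$$
I(\alpha)\prod_{i:Y_i>0}(d\cdot q_i),\qquad I(\alpha)=\int m^Ke^{-\theta(L-H_\alpha)m-D_\alpha(m)}\pi(dm).
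$$

We claim that

$$
\sup_{\alpha,\alpha'}|\log I(\alpha)-\log I(\alpha')|=o_P(K). \tag{10}
$$

For vague $\pi$, Lemma 1.1 gives $\log I(\alpha)=K\log\big(K/(e\theta(L-H_\alpha))\big)+o_P(K)$ uniformly in $\alpha$, and (10) follows from (8). For boundedly supported $\pi$, (5) and (8) bound the left side of (10) by $O_P(\theta)+O(\theta^2/d)=o_P(K)$.

Let $\omega_i$ be $\omega$ conditioned on $B_i$, and let $W=K^{-1}\sum_{i:Y_i>0}\omega_i$. By uniform continuity, $\log(d\cdot q_i)=\int\log f_\alpha\,d\omega_i+o(1)$, uniformly in $i$ and $\alpha$.

For continuous $g$, the variable $K\int g\,dW$ has variance at most $\|g\|_\infty^2EK$, and its mean is

$$
\sum_i\Big(1-\exp\Big\{-\frac{tm_*}{d}\int f_*\,d\omega_i\Big\}\Big)\int g\,d\omega_i.
$$

Divided by $EK$, this mean tends to $\int g\,dF^{(r)}$, including when $r$ is $0$ or $\infty$. So $\int g\,dW\to\int g\,dF^{(r)}$ in probability. The convergence is uniform over $g=\log f_\alpha$, because this family is compact in $C(Z)$.

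The posterior density is therefore proportional to

$$
\exp\Big\{K\Big(\int\log f_\alpha\,dF^{(r)}+o_P(1)\Big)\Big\},
$$

with a uniform remainder. The integral is continuous in $\alpha$ and is maximized exactly on (9). Outside an open neighbourhood of (9) it is at least some $2\eta>0$ below its maximum. It is within $\eta$ of the maximum on a set of positive $\nu$-measure. The posterior mass outside the neighbourhood is thus at most $e^{-K(\eta+o_P(1))}$, which tends to zero. ∎

**Interpretation in emission tomography.** The excess in (6) is present even when the model is correct and every bin contains many counts. With $\theta=1$, $m_*$ of order one, $10^7$ counts and $10^6$ nonempty channels, its leading term is about $72{,}000$ counts, or 23 posterior standard deviations.

For the shape, let $Z$ be the disjoint union of two intervals of $\omega$-measure $1/2$. Let $f_\alpha$ equal $2\alpha$ on one and $2(1-\alpha)$ on the other, with $\alpha\in[0.1,0.9]$. Suppose the model is correct and $\alpha_*\ne1/2$. By Theorem 1.2, the posterior of the contrast $\alpha/(1-\alpha)$ converges to

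$$
\frac{1-e^{-2r\alpha_*}}{1-e^{-2r(1-\alpha_*)}}.
$$

This is the true contrast only in the limit $r=0$, since $(1-e^{-x})/x$ is strictly decreasing. A contrast of 4 becomes 2.42 at one count per bin and 1.02 at ten.

In this example, with fixed $\theta$ and vague $\pi$, dose intervals are calibrated only if $d=o(\sqrt t\log t)$, and the shape is estimated consistently only if $d/t\to\infty$. No sequence $d\to\infty$ achieves both.

**Why does binning not help?** Under the posterior, the prior shape parameter $\theta mq_i$ of each bin tends to zero. A Gamma variable with so small a shape parameter is typically dominated by one atom. The layer therefore reads a bin containing many photons as one atom hit many times. To first order it sees $K$ observations, one for each nonempty bin.

### 1.3 Consequences for the original sampling scheme

Formula (4.13) of [GBD23], withdrawn in [E], draws $(m,\alpha)$ from the classical Poisson posterior and then draws $\Lambda$ from (3). This is a cut posterior in the sense of [P15]. Its shape posterior is the classical one by construction. For $\pi(dm)=m^{k-1}dm$ it has $tm\sim\Gamma(N+k,1)$, so it adds only $O_P(\theta)$ counts, whatever $d$ is. The suggestion in [E] that the mistake was beneficial thus extends to binned data under (H). Our theorems do not cover concentrations $\theta$ comparable to $\min(t,d)$ or larger.

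## 2 Optimality of the Gamma layer

We now ask whether another layer allows more bins. We take the simplest model, in which the only shape is $\omega$, together with the conjugate hyperprior

$$
\pi(dm)=m^{k-1}e^{-\kappa m}dm,\qquad k>0,\ \kappa\ge0.
$$

A *layer* is a homogeneous completely random measure with base $m\omega$. Given $m$, the variables $\Lambda(B_i)$ are independent, and

$$
E\big[e^{-u\Lambda(B_i)}\mid m\big]=e^{-(m/d)\psi(u)},\qquad \psi(u)=au+\int_0^\infty(1-e^{-us})\rho(ds).
$$

Here $a\ge0$, $\int\min(s,1)\rho(ds)<\infty$ and $\psi\not\equiv0$. The function $\psi$ does not depend on $t$ or $d$, and no regularity of $\rho$ is assumed. The Gamma layer is $\psi(u)=\theta\log(1+u/\theta)$ with fixed $\theta$. We write $\hat\Lambda$ for the posterior mean, and $t$ ranges over all large real numbers.

Fix $r>0$ and consider two true intensities:

- The *flat field* has $t\Lambda_*(B_i)=r$ in every bin.
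- The *half field* has $t\Lambda_*(B_i)=r$ for $i\le\lfloor d/2\rfloor$. It vanishes on the union $B^\circ$ of the other bins.

A layer that puts little mass on the dark part of the half field must overestimate the flat field.

**Theorem 2.1.** *Let $d=d(t)$ satisfy $d/(\log t)^4\to\infty$, and let $c>0$.*

*(i) Suppose that a layer satisfies*

$$
t\,E_{\rm half}\hat\Lambda(B^\circ)=O\big(d/(\log t)^c\big). \tag{11}
$$

*Then*

$$
\limsup_{t\to\infty}\frac{\log t}{d}\Big(t\,E_{\rm flat}\hat\Lambda(Z)-rd\Big)\ge c\,(1-e^{-r}). \tag{12}
$$

*(ii) The Gamma layer satisfies (11) with $c=1$, and attains equality in (12) for this $c$.*

*Proof.* Put

$$
\Psi(t)=\psi(t)+\kappa,\qquad b(t)=\frac{t\psi'(t)}{\Psi(t)},\qquad \tau=\frac md,\qquad v=\tau\Psi(t).
$$

Given $m$, each count has generating function

$$
E[x^{Y_i}\mid m]=e^{-\tau\psi(t(1-x))}=\exp\Big\{-\tau\psi(t)+\tau\sum_{j\ge1}c_jx^j\Big\}, \tag{13}
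$$

where $c_j=t^j|\psi^{(j)}(t)|/j!$ and $c_1>0$. It follows that

$$
p_{t,v}(y):=e^{-\kappa\tau}P(Y_i=y\mid m)=e^{-v}R_{t,y}(v).
$$

Here $R_{t,0}=1$. For $y\ge1$, $R_{t,y}$ is a polynomial of degree $y$ with nonnegative coefficients and no constant term. These polynomials do not depend on $d$. The marginal likelihood of the counts is

$$
Q_{t,d}(Y)=\Big(\frac d{\Psi(t)}\Big)^kS_{t,d}(Y),\qquad S_{t,d}(Y)=\int_0^\infty v^{k-1}\prod_ip_{t,v}(Y_i)\,\mathrm dv. \tag{14}
$$

Expanding the product shows that the posterior of $d\cdot v=m\Psi(t)$ is a mixture of the laws $\Gamma(n+k,1)$ with $K\le n\le N$. For the Gamma layer this is the augmentation of [ZC15].

*The half field.* The mixture representation gives $E[v\mid Y]\ge K/d$. In an empty bin,

$$
t\,E[\Lambda(B_i)\mid m,Y]=\tau t\psi'(t)=v\,b(t).
$$

Consequently, for $d\ge2$,

$$
t\,E_{\rm half}\hat\Lambda(B^\circ)\ge\tfrac12b(t)\,E_{\rm half}K\ge\tfrac16(1-e^{-r})\,b(t)\,d.
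$$

So (11) implies $b(t)=O((\log t)^{-c})$.

*The best fit to the flat field.* Let $P=\mathrm{Pois}(r)$ and define

$$
J(t)=\sup_{v>0}\sum_yP(y)\log p_{t,v}(y).
$$

This is finite, because $e^{-v}(vb(t))^y/y!\le p_{t,v}(y)\le1$. Differentiating (13) at $x=1/2$ gives

$$
\sum_{y\ge1}y2^{1-y}p_{t,v}(y)=\tau t\psi'(t/2)e^{-\tau\Psi(t/2)}\le2b(t/2).
$$

Hence $p_{t,v}(y)\le2^yb(t/2)$ for all $y\ge1$ and all $v$. Therefore

$$
J(t)\le(1-e^{-r})\log b(t/2)+r\log2\le-c(1-e^{-r})\log\log t+O(1). \tag{15}
$$

*The bias at the flat field.* We show that $J$ can decrease this fast only if the dose is overestimated. The next lemma lets us compare experiments with different numbers of bins. Its proof is given below.

**Lemma 2.1.** *Let $Y_1,\dots,Y_d$ be independent with law $P$. For all $t>0$ and $d\ge1$,*

$$
\big|d^{-1}E\log S_{t,d}(Y)-J(t)\big|\le C_2d^{-1/2},
$$

*where $C_2$ depends only on $r$ and $k$.*

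Put $\epsilon(t)=(tE_{\rm flat}\hat\Lambda(Z)-rd)/d$. If (12) fails, there is $c'$ with $0<c'<c(1-e^{-r})$ such that $\epsilon(t)\le c'/\log t$ for all large $t$.

Let $t'=(1+\delta)t$ with $\delta>0$, and keep $d=d(t)$ and the counts fixed. The Poisson likelihood and Jensen's inequality give

$$
\frac{Q_{t',d}(Y)}{Q_{t,d}(Y)}=(1+\delta)^NE\big[e^{-\delta t\Lambda(Z)}\mid Y\big]\ge(1+\delta)^Ne^{-\delta t\hat\Lambda(Z)},
$$

where the posterior is the one at exposure $t$. Since $\Psi$ is increasing, (14) gives the same lower bound for $S_{t',d}/S_{t,d}$. Take logarithms and expectations, and apply Lemma 2.1 at $t$ and $t'$:

$$
J(t')-J(t)\ge-\delta\epsilon(t)-r\delta^2/2-2C_2d^{-1/2}. \tag{16}
$$

Choose $\delta(t)=\max\{d(t)^{-1/4},(\log t)^{-2}\}$. The last two terms in (16) are then $o(\delta(t)/\log t)$. Start from a large $t_0$ and set $t_{j+1}=(1+\delta(t_j))t_j$. Then $t_j\to\infty$, and

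$$
J(t_{j+1})-J(t_j)\ge-(c'+o(1))\big(\log\log t_{j+1}-\log\log t_j\big).
$$

Summing gives $J(t_j)\ge-(c'+o(1))\log\log t_j$. This contradicts (15) and proves (i).

*The Gamma layer.* Let $X=E[\theta m\mid Y]$. By (3), for every union of bins $B$,

$$
(t+\theta)\hat\Lambda(B)=Y(B)+X\omega(B). \tag{17}
$$

The mixture representation gives $X\le(N+k)/L$. Write $H$ for $H_\alpha$ with $q_i=1/d$. By concavity, $H\le1+\log(1+N/d)$.

When $L>H$, formula (4) shows that the posterior density of $\theta m$ is proportional to $x^{K+k-1}e^{-(L-H)x}$ times a nonincreasing function. Hence $X\le(K+k)/(L-H)$.

Suppose $t\Lambda_*(Z)\le\bar n$, where $\bar n\to\infty$. The Poisson tail bound gives $E[(N+k)\mathbf 1\{N>2\bar n\}]\to0$, uniformly in $\Lambda_*$. So, whenever the denominator is positive,

$$
EX\le\frac{EK+k}{L-1-\log(1+2\bar n/d)}+o(1). \tag{18}
$$

For both fields we may take $\bar n=rd$, which gives $EX\le(1-e^{-r}+o(1))\,d/\log t$. By (17), condition (11) holds with $c=1$, and the left side of (12) is at most $1-e^{-r}$. Part (i) gives the reverse inequality. ∎

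*Proof of Lemma 2.1.* We drop the index $t$. All constants depend only on $r$ and $k$. Let $P_d$ be the empirical law of the counts, and put

$$
\ell(v)=\sum_yP(y)\log p_v(y),\qquad \ell_d(v)=\sum_yP_d(y)\log p_v(y).
$$

For $y\ge1$,

$$
1\le vR_y'(v)/R_y(v)\le y. \tag{19}
$$

Hence $\ell$ attains its maximum $J$ at some $v_0\in[1-e^{-r},r]$. If $K\ge1$, then $\ell_d$ attains its maximum at some $\hat v\in[K/d,N/d]$.

For the lower bound, restrict the integral in (14) to $[v_0,v_0+1/d]$. There $\prod_ip_v(Y_i)\ge e^{d\ell_d(v_0)-1}$, because each $R_y$ is nondecreasing. This gives $E\log S\ge dJ-\log d-O(1)$.

For the upper bound, write $\prod_iR_{Y_i}(v)=\sum_{n=K}^Na_nv^n$, so that

$$
S=\sum_na_n\Gamma(n+k)d^{-n-k}.
$$

Stirling's formula gives $\Gamma(n+k)\le C'(n+1)^k(n/e)^n$. Evaluating at $v=n/d$, or letting $v\to0$ if $n=0$, gives $a_n(n/(ed))^n\le e^{d\sup\ell_d}$. Thus

$$
\log S\le d\sup\ell_d+(k+1)\log(N+1)+\log C'. \tag{20}
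$$

Let $\eta=\sum_yy|P_d(y)-P(y)|$. Minkowski's inequality gives $E\eta^2=O(1/d)$. By (19),

$$
|\ell_d(v)-\ell_d(1)-\ell(v)+\ell(1)|\le\eta|\log v|.
$$

When $K=0$ we have $\sup\ell_d=0=\ell_d(1)+1$. In all cases, therefore,

$$
\sup\ell_d\le J+\ell_d(1)-\ell(1)+\eta|\log\hat v|\mathbf 1\{K\ge1\}+\mathbf 1\{K=0\}.
$$

On $\{K\ge1\}$ we have $\log^2\hat v\le d/K+N/d$. Since $K$ is binomial, $E[d/K;\,K\ge1]\le2/(1-e^{-r})$. Also $EN/d=r$, $E\ell_d(1)=\ell(1)$ and $\Pr(K=0)=e^{-rd}$. The Cauchy–Schwarz inequality now gives $E\sup\ell_d\le J+O(d^{-1/2})$. Substituting in (20) completes the proof. ∎

Define the worst-case error

$$
\mathcal R_t=\sup_{\Lambda_*\le\omega}\ \max_B\ E\,|\hat\Lambda(B)-\Lambda_*(B)|,
$$

where $B$ runs over unions of bins. The raw estimate $Y/t$ has error at most $t^{-1/2}$ for every $d$.

**Corollary 2.1.** *Let $d\to\infty$ with $d\le t$. The Gamma layer satisfies*

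$$
\mathcal R_t\le t^{-1/2}+(1+o(1))\frac{d}{t\log d}.
$$

*If also $d/(\log t)^4\to\infty$, then every layer satisfies*

$$
\limsup_{t\to\infty}\frac{t\log t}{d}\,\mathcal R_t\ge1-e^{-1}.
$$

*In particular, $\mathcal R_t=O(t^{-1/2})$ for the Gamma layer if $d=O(\sqrt t\log t)$, and for no layer if $d/(\sqrt t\log t)\to\infty$.*

*Proof.* With $\bar n=t$, inequality (18) gives $EX\le(1+o(1))\,d/\log d$, uniformly over $\Lambda_*\le\omega$. By (17), the error is at most $(\sqrt t+EX+\theta)/t$. This proves the upper bound.

For the lower bound take $r=1$. Both fields are dominated by $\omega$, since $d\le t$. If the upper limit is infinite there is nothing to prove. Otherwise (11) holds with $c=1$, and (12) gives the claim. ∎

**Scope of the lower bound.** The layer must be fixed. With the exposure-dependent choice $\theta=e^{-t}$, the bound $X\le(N+k)/L$ shows that the Gamma layer adds only $O(1)$ counts on average.

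The two fields have a bounded mean count per bin. Their total dose is of order one when $d\asymp t$, and tends to zero when $d=o(t)$. For $d=o(t)$ and a fixed intensity bounded away from zero, Theorem 1.1 settles the Gamma case, but we do not know whether another layer can do better.
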